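# Randomized Nyström Methods With Total Variation Guarantees for Non-Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method replaces an $n\times n$ kernel matrix by a few of its columns. For the squared loss, about $d_{\rm eff}$ columns preserve the risk of the point estimate, where $d_{\rm eff}$ is the effective dimensionality. We show that, up to logarithmic factors, the same number of columns preserves the entire posterior distribution, even when the loss is not smooth. Consider Gaussian process regression with any kernel, any design and any convex Lipschitz loss, such as the support vector, absolute or quantile loss. We give a polynomial-time algorithm that reads the equivalent of $(d_{\rm eff}+1)\,\mathrm{polylog}(n/\delta)$ columns and returns a random function whose law is within $\delta$ of the posterior in total variation, on average over data from the model. The number of columns is optimal for every kernel matrix, up to the logarithmic factor. Some assumption on the data is necessary: adversarial responses can force $\sqrt{nd_{\rm eff}}$ columns. The main tool is a transport-entropy inequality in which the kinks of a convex potential play the role of strong convexity.

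## 1 Introduction

We study how much of a kernel matrix must be read in order to carry out statistical inference. El Alaoui and Mahoney [1], improving on Bach [2], showed that sampling about $d_{\rm eff}$ columns by their *ridge leverage scores* preserves the risk of kernel ridge regression. Musco and Musco [3] showed how to find such columns with $\tilde O(nd_{\rm eff})$ kernel evaluations. The paper [1] closes with two questions. Is $d_{\rm eff}$ also a lower bound on the number of columns? And what happens for other losses, especially non-smooth ones as in support vector regression?

Both have been studied for point estimates. Fernández, Woodruff and Yasuda [4] constructed matrices on which approximating the ridge solution takes $\Omega(nd_{\rm eff})$ evaluations. Della Vecchia et al. [5] bounded the excess risk of Nyström estimators for convex Lipschitz losses, assuming sub-Gaussian features.

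Here we take up both questions under a stronger requirement. A regularized kernel estimator is the mode of a Gaussian process posterior, and we ask for a draw from that posterior, accurate in total variation. Predictions, credible sets and decisions based on such a draw then have nearly the same law as with the full matrix.

Known methods need much more than $d_{\rm eff}$ columns for this, even with Gaussian noise. If $L$ is the Nyström approximation of $K$, the sparse variational posterior has expected Kullback–Leibler error at least $\mathrm{Tr}(K-L)/2$ [6]. For eigenvalues of order $nj^{-b}$, error $\delta^2$ therefore requires about $\min\{n,(n/\delta^2)^{1/(b-1)}\}$ columns, whereas $d_{\rm eff}\asymp n^{1/b}$. Krylov samplers have total variation guarantees [7], but they multiply by the whole matrix.

Our approach is to make the landmarks part of the random state. We alternate between drawing the function given the landmarks and redrawing the landmarks given the function. The second step uses the Poisson auxiliary variables of Zhang and De Sa [8]; see also [9] for exact subsampling and [10] for centering it at a pilot estimate. The analysis in [8] uses batches quadratic in the total size of the subsampled terms, which here would mean $d_{\rm eff}^2$ columns per step. We prove that $\tilde O(d_{\rm eff})$ columns per step and logarithmically many steps suffice.

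The difficulty is that a piecewise linear loss has zero curvature almost everywhere. Convergence bounds for Gibbs samplers [11] and for high-accuracy samplers with stochastic queries [12] obtain fast rates from strong convexity or an assumed isoperimetric constant. The only strong convexity available here comes from the prior, and it is far too weak. Theorem 2 supplies a replacement.

The outcome is an answer to both questions in this formulation. The required number of columns is $d_{\rm eff}$ up to logarithmic factors, for every kernel matrix, whether or not the loss is smooth.

## 2 Preliminaries and notation

Fix points $x_1,\dots,x_n$ with $n\ge2$, a kernel $k$, and $K_{ij}=k(x_i,x_j)$. Let $f$ be a centered Gaussian process with covariance $k$, and write $f_i=f(x_i)$. Given convex $G$-Lipschitz losses $\ell_i$, the *posterior* $\pi$ is the prior reweighted by $\exp(-\sum_i\ell_i(f_i))$. Its mode minimizes $\sum_i\ell_i(f_i)+\frac12\|f\|_{\mathcal F}^2$. This is the problem of [1] with $n\lambda=1$, and other values of $\lambda$ amount to rescaling $k$. The ridge leverage scores and the effective dimensionality are
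$$l_i=\big(K(K+I)^{-1}\big)_{ii},\qquad d_{\rm eff}=\sum_i l_i .$$

In the *regression model*, $y_i=f_i+\xi_i$ and $\ell_i(t)=\ell(y_i-t)$. The $\xi_i$ are i.i.d. and independent of $f$, with density $e^{-\ell}$, where $\ell$ is convex and $G$-Lipschitz. We normalize the noise to have mean zero and variance one, which forces $G\ge1$. The $\epsilon$-insensitive, absolute, quantile and Huber losses all qualify.

We work in weight space. Write $K=\Phi\Phi^\top$ with $\Phi\in\mathbb R^{n\times n}$ having rows $\phi_i$. Then $f_i=\langle\phi_i,\theta\rangle$ with prior $\theta\sim N(0,I)$, and
$$\pi\propto e^{-U},\qquad U(\theta)=\tfrac12\|\theta\|^2+\sum_i\ell_i(f_i).$$
Points with $\phi_i=0$ play no role and are ignored.

Given a set $S_0$ of landmarks, let $\chi_i$ be the projection of $\phi_i$ on $\mathrm{span}\{\phi_j:j\in S_0\}$, and let $\psi_i=\phi_i-\chi_i$. The Gram matrix of the $\chi_i$ is the Nyström approximation $L$, and that of the $\psi_i$ is $E=K-L$. We split $f_i=g_i+e_i$, with $g_i=\langle\chi_i,\theta\rangle$ and $e_i=\langle\psi_i,\theta\rangle$. The vector $g$ is a linear function of $f_{S_0}$, computable from the landmark columns.

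Let $\mu_i=\ell_i''$, a nonnegative measure of mass at most $2G$. We write $\mu_i[t\pm s]$ for the mass of $[t-s,t+s]$. Primed quantities such as $f_i'$ refer to a second vector $\theta'$. The letter $C$ denotes absolute constants.

We use four known facts.

- **(F1)** [3] Let $d_\gamma=1+\mathrm{Tr}\,K(K+\gamma I)^{-1}$. With probability $1-\eta$, recursive leverage score sampling finds $S_0$ with $E\preceq\gamma I$, using $O(d_\gamma\log(d_\gamma/\eta))$ landmarks and $O(nd_\gamma\log(d_\gamma/\eta))$ kernel evaluations.
- **(F2)** [13] Let $Y$ be a sum of independent positive semi-definite $n\times n$ matrices of norm at most $R$. With probability $1-2\eta$, both $\lambda_{\max}(Y)\le2\lambda_{\max}(\mathbb EY)+CR\log(n/\eta)$ and $\lambda_{\min}(Y)\ge\frac12\lambda_{\min}(\mathbb EY)-CR\log(n/\eta)$.
- **(F3)** [14] A centered log-concave variable $X$ of variance one has density at most $1$, and $\Pr(|X|>t)\le e^{1-t}$.
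- **(F4)** [15] Since $U-\frac12\|\theta\|^2$ is convex, $\int e^{\mathrm{dist}(\theta,\mathcal A)^2/4}\,d\pi\le1/\pi(\mathcal A)$ for every Borel set $\mathcal A$.

## 3 Random landmarks and new results

All proofs are in the appendix.

### 3.1 An extended notion of Nyström approximation, and a lower bound

**Definition 1.** A *Nyström sampler* is a randomized algorithm that returns a set $S\subseteq\{1,\dots,n\}$, values $f_S$ and a vector $\alpha\in\mathbb R^n$. These represent the Gaussian process with mean $\sum_j\alpha_jk(x_j,\cdot)$ and covariance $k$, conditioned on the values $f_S$. The *error* is the total variation distance between $\pi$ and the law of this process, taken over all randomness other than $y$.

The represented function can be evaluated at further points, chosen adaptively, at the price of one kernel column each. Given $f_1,\dots,f_n$, it has the same conditional law as the posterior. The error is therefore the same whether it is measured on $\theta$, on $(f_i)_i$ or on the whole function.

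**Theorem 1.**

(a) *In the regression model, for every $K$, every Nyström sampler with expected error at most $\delta$ satisfies*
$$\mathbb E|S|\ge d_{\rm eff}-2n\sqrt\delta .$$

(b) *Let $r$ divide $n$ and let the noise be Laplace. There is a matrix $K$ with $d_{\rm eff}\le2r^2/n$ for which error at most $\delta$ on the input $y=0$ requires $\mathbb E|S|\ge r/2-2n\sqrt\delta$.*

Part (b) shows that with a non-smooth loss, no bound of order $d_{\rm eff}$ can hold for all responses. For $r=\sqrt n$, the effective dimensionality is at most $2$ and about $\sqrt n/2$ columns are needed.

### 3.2 A transport inequality for potentials with kinks

For a positive definite matrix $H$, put
$$\omega_i=(\phi_i^\top H^{-1}\phi_i)^{1/2},\qquad v_i=H^{-1}\phi_i/\omega_i,\qquad h_i(\theta)=\mu_i[f_i\pm\omega_i]/\omega_i. \tag{1}$$
A unit step along $v_i$ changes $f_i$ by $\omega_i$, and $h_i$ is the curvature of $\ell_i$ averaged at that scale.

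**Theorem 2.** *Let $\mathcal A$ be a Borel set such that, for all $\theta\in\mathcal A$ and all $i$,*

- *the function $s\mapsto U(\theta+sv_i)$ is $1$-Lipschitz on $[-2,2]$, and*
- *$\sum_jh_j(\theta+sv_i)\,\phi_j\phi_j^\top\preceq H$ for $|s|\le2$.*

*Then for every probability measure $\nu$ there is a coupling of $\theta\sim\pi$ and $\theta'\sim\nu$ with $\mathbb E\,c(\theta,\theta')\le C\,\mathrm{KL}(\nu\|\pi)$, where*
$$c(\theta,\theta')=\|\theta'-\theta\|^2+\mathbf 1_{\mathcal A}(\theta)\sum_ih_i(\theta)\min\{(f_i'-f_i)^2,\omega_i^2\}.$$

**Remarks:** 1. The first term alone gives Talagrand's inequality. It is also known that relative entropy controls the Bregman divergence of $U$ [16, 17], which charges a move for crossing a kink. Theorem 2 charges a move that merely starts near one.

2\. We start from the transport identity used by Cordero-Erausquin [17], who bounds its Jacobian remainder through a global isoperimetric constant. We instead use the remainder along the lines $\theta+\mathbb Rv_i$.

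### 3.3 The sampler

**Algorithm.** The inputs are the losses, access to $K$, and integers $\Lambda$ and $T$.

1. **Scores.** Use (F1) to find $S_0$ with $E\preceq\Lambda^{-6}I$. Set $D=L(L+I)^{-1}$, $w_i^2=D_{ii}+E_{ii}$ and $W_i=\Lambda w_i$.
2. **Pilot.** Set $\hat f=Dy$. Choose $-\alpha_i\in\partial\ell_i(\hat f_i)$ and put
$$B_i(t)=\ell_i(t)-\ell_i(\hat f_i)+\alpha_i(t-\hat f_i)\ge0,\qquad a_i=\mu_i[\hat f_i\pm3W_i].$$
3. **Permanent landmarks.** Set $\beta_i=a_i/W_i$ if $W_i\le1/G$, and $\beta_i=0$ otherwise. While some $i$ violates
$$\beta_i\,\chi_i^\top\Big(I+\sum_j\beta_j\chi_j\chi_j^\top\Big)^{-1}\chi_i\le\Lambda^{-3}, \tag{2}$$
halve $\beta_i$. Let $S_1$ consist of the halved indices and those with $W_i>1/G$. For $i\notin S_1$, set $q_i=\Lambda^7a_iW_i$ and $N_i=0$.
4. **Draw the function.** Let $S=S_0\cup S_1\cup\{i:N_i>0\}$. Draw $f_S$ from $N((K\alpha)_S,K_{SS})$ reweighted by
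$$\mathbf 1\{|g_i-\hat f_i|\le W_i\ \text{for all }i\}\ \prod_{i\in S_1}e^{-B_i(f_i)}\prod_{i:N_i>0}\big(q_i-B_i(f_i)\big)_+^{N_i}. \tag{3}$$
5. **Redraw the landmarks.** For $i\notin S_1$, draw $\bar N_i\sim\mathrm{Poisson}(q_i)$. Read the columns with $\bar N_i>0$, and evaluate there the function represented by $(S,f_S,\alpha)$. Draw $N_i\sim\mathrm{Binomial}(\bar N_i,(1-B_i(f_i)/q_i)_+)$, with $N_i=0$ if $\bar N_i=0$.
6. Perform steps 4 and 5 a total of $T$ times, then step 4 once more. Return $(S,f_S,\alpha)$.

The pilot $\hat f$ is the Nyström ridge estimator of [1], and $D_{ii}$ is their approximate score. Step 3 is the coherence-reducing reweighting of Cohen et al. [18].

Put $H_0=I+\sum_i\chi_i\chi_i^\top$, so that $w_i^2=\phi_i^\top H_0^{-1}\phi_i$. Since $\sum_i\psi_i\psi_i^\top\preceq I$, we have
$$\Phi^\top\Phi\preceq2H_0,\qquad \tfrac13H_0\preceq I+\Phi^\top\Phi\preceq3H_0,\qquad \tfrac13l_i\le w_i^2\le3l_i. \tag{4}$$

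**Running time.** Let $p$ be the number of columns read. Apart from linear algebra on $n\times p$ matrices, the work consists of $T+1$ draws in step 4. Each $B_i$ is convex, so each draw is from an explicit log-concave density in dimension at most $p$, which can be evaluated in time $O(np)$. Standard methods [14] make such a draw in polynomial time, with polylogarithmic dependence on the accuracy. The errors of these draws add up, and we treat the draws as exact.

### 3.4 A structural result

From now on we take $H=\Lambda^2H_0$ in (1). Then $\omega_i=w_i/\Lambda$ and $W_i=\Lambda^2\omega_i$. Define
$$m_i(\theta)=\sup_{s\ge\omega_i}\mu_i[f_i\pm s]/s\ \ge h_i(\theta).$$
Call $\theta$ *regular* if the following hold.

- **(R1)** $|g_i-\hat f_i|\le W_i$ and $|e_i|\le W_i$ for all $i$.
- **(R2)** $s\mapsto U(\theta+sv_i)$ is $1$-Lipschitz on $[-2,2]$ for all $i$.
- **(R3)** $\sum_im_i\phi_i\phi_i^\top\preceq H/3$ and $\sum_im_i\psi_i\psi_i^\top\preceq I/\Lambda$.
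- **(R4)** $\sum_i\beta_i\chi_i\chi_i^\top\preceq60e^5\Lambda^2\big(I+\sum_ih_i\chi_i\chi_i^\top\big)$, for the final weights $\beta_i$.

The next result assumes nothing about how the data arose.

**Theorem 3.** *Let $\Lambda$ exceed an absolute constant. Fix $S_0$, any convex $G$-Lipschitz losses, and any pilot $\hat f$ in the range of $L$. If $\mathcal A$ is the set of regular vectors, then the error of the sampler is at most*
$$C\sqrt{n\Lambda^7\big(2^{-T}+\pi(\mathcal A^c)\big)} .$$

### 3.5 Main statistical result: the posterior from $d_{\rm eff}$ columns

**Theorem 4.** *Consider the regression model with an arbitrary matrix $K$, and let $\delta\in(0,1/2)$. For a large absolute constant $C_0$, set*
$$\Lambda=\lceil C_0G\log(nG/\delta)\rceil,\qquad\eta=\delta^2/(n\Lambda^8),\qquad T=\lceil\log_2(1/\eta)\rceil,$$
*and run step 1 with failure probability $\eta$. Then the error of the sampler, averaged over $y$, is at most $\delta$. Moreover $\mathbb E|S|=O(\Lambda^{10}(d_{\rm eff}+1))$, and the expected number of kernel evaluations, including all preprocessing, is $O(n\Lambda^{10}(d_{\rm eff}+1))$.*

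**Remarks:** 1. For $\delta=n^{-c}$ with $c\ge3$, Theorems 1 and 4 match up to a polylogarithmic factor for each individual $K$ with $d_{\rm eff}\ge2$.

2\. Running the algorithm with $\delta^2$ in place of $\delta$ gives error at most $\delta$ for all $y$ outside a set of probability $\delta$.

3\. Gaussian noise is covered as well. It is within $\delta/n^3$ in total variation of a unit-variance Huber density with $G=O(\sqrt{\log(n/\delta)})$.

The other loss named in [1] is the logistic loss. It needs a different pilot, and gives a factor $(n/\delta)^{o(1)}$ in place of the polylogarithm.

**Theorem 5.** *Let the labels $y_i\in\{\pm1\}$ be independent given $f$, with probabilities $1/(1+e^{-y_if_i})$, and let $\max_iK_{ii}\le\kappa^2$. For $\delta\in(0,1/2)$, there is a polynomial-time Nyström sampler with expected error at most $\delta$ that uses, in expectation, at most $p$ landmarks and $np$ kernel evaluations, where*
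$$p=(d_{\rm eff}+1)\exp\big(C(1+\kappa)\sqrt{\log(n/\delta)}\big).$$

## 4 Conclusion

Once the landmarks are allowed to be random, the effective dimensionality determines how many columns are needed to reproduce a Gaussian process posterior. This holds for every kernel matrix and for non-smooth losses, including that of support vector regression.

The upper bounds average over data from the model. Whether they hold for a fixed regression function with independent noise is open, and so is whether $\tilde O(\sqrt{nd_{\rm eff}})$ columns suffice for all responses. The power of the logarithm in Theorem 4 has not been optimized and is too large for direct practical use.

## Appendix A. Proof of Theorem 1

Let $\hat\theta$ be a function of $y$, and put $X=\|\theta-\hat\theta\|^2$. Suppose that $\mathbb EX\le n-d$ when $\theta$ is drawn from the posterior.

Given the output of a Nyström sampler, $\theta$ is Gaussian, and its covariance is an orthogonal projection of rank at least $n-|S|$. So $X$ stochastically dominates a chi-squared variable with $n-|S|$ degrees of freedom, whose second moment is at most $3n^2$.

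Now compare the expectations of $\min(X,b)$ under the two laws, using $\min(x,b)\ge x-x^2/(4b)$. This gives
$$n-\mathbb E|S|-\frac{3n^2}{4b}\le n-d+\delta b .$$
With $b=n/\sqrt\delta$ we get $\mathbb E|S|\ge d-2n\sqrt\delta$.

For (a), take $\hat\theta=(I+\Phi^\top\Phi)^{-1}\Phi^\top y$. The noise has identity covariance, so $\mathbb EX=\mathrm{Tr}(I+\Phi^\top\Phi)^{-1}=n-d_{\rm eff}$.

For (b), split the points into $r$ groups of size $s=n/r$. In group $j$, let $\phi_i$ be $\sqrt2/s$ times the $j$-th basis vector. Then $d_{\rm eff}\le\mathrm{Tr}K=2r^2/n$. Since $\ell(t)=\sqrt2|t|+\text{const}$ and $y=0$, each of the first $r$ coordinates of $\theta$ has density proportional to $e^{-t^2/2-2|t|}$. Its second moment is at most $1/2$, the value for $e^{-2|t|}$. Take $\hat\theta=0$ and $d=r/2$. ∎

## Appendix B. Proof of Theorem 2

Let $F(a)=a-\log(1+a)$ for $a>-1$. This function is convex, and $F(a)\ge\frac14\min(a^2,|a|)$. We first treat a single kink on a line.

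**Lemma 1.** *Let $\tau\in C^1[-1,1]$ have derivative $\dot\tau>-1$. Put $b(s)=|s+\tau(s)|$ if $0$ lies strictly between $s$ and $s+\tau(s)$, and $b(s)=0$ otherwise. Then*
$$\int_{-1}^1\min(\tau^2,1)\le C\int_{-1}^1\big(b+F(\dot\tau)\big).$$

*Proof.* Let $\Gamma=\int\min(\dot\tau^2,|\dot\tau|)$. Splitting according to whether $|\dot\tau|\le1$ gives
$$|\tau(s)-\tau(0)|\le\sqrt{|s|\Gamma}+\Gamma .$$
With $r=\min(|\tau(0)|,1)/4$, it follows that $\min(\tau^2,1)\le32r^2+8\Gamma$. It remains to bound $r^2$.

If $\Gamma>r$, then $r^2\le\Gamma$. Otherwise assume by symmetry that $\tau(0)\ge0$. For $s\in(-r,0)$ we have $s+\tau(s)\ge-r+4r-2r=r$, and so $r^2\le\int b$. ∎

**Reduction.** We may assume that $\mathrm{KL}(\nu\|\pi)$ is finite and that $d\nu/d\pi$ is smooth, positive and bounded. Indeed, such measures approximate $\nu$ in total variation, with converging relative entropy. The resulting couplings have a weak limit point. The expected cost is lower semi-continuous along them, because the first marginal is fixed and $c\ge0$ is continuous in $\theta'$.

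**The transport identity.** Use the coordinates $z=H^{1/2}\theta$. There $v_i$ becomes a unit vector $\bar v_i$, and $f_i=\omega_i\langle\bar v_i,z\rangle$.

Let $z\mapsto z'=z+t(z)$ be the Brenier map from $\pi$ to $\nu$. This is our coupling. Both densities are positive and locally Lipschitz on $\mathbb R^n$, so the map is $C^1$ by Caffarelli's regularity theory [19]. The matrix $J=\nabla t$ is symmetric, and $I+J\succ0$. The change of variables formula reads
$$\log\frac{d\nu}{d\pi}(z')=U(z')-U(z)-\log\det(I+J).$$

Integration by parts gives $\mathbb E\langle\nabla U,t\rangle=\mathbb E\,\mathrm{Tr}J$. A cutoff argument justifies it, since $t$ and $\nabla U$ are in $L^2(\pi)$ and $\mathrm{Tr}J\ge-n$. Hence
$$\mathrm{KL}(\nu\|\pi)=\mathbb E\Big[\tfrac12\|\theta'-\theta\|^2+\sum_i\mathrm{Br}_i+\mathrm{Tr}F(J)\Big]. \tag{5}$$
Here $\mathrm{Br}_i$ is the Bregman divergence of $\ell_i$. It equals the integral of $|f_i'-x|$ against $\mu_i(dx)$ over the points $x$ strictly between $f_i$ and $f_i'$.

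**Restriction to lines.** Fix $i$ and a line in the direction $\bar v_i$, parametrized by $s=f_i/\omega_i$. On it put $\tau=\langle\bar v_i,t\rangle=(f_i'-f_i)/\omega_i$, so that $\dot\tau=\bar v_i^\top J\bar v_i$.

Consider any $x$ for which the segment $|s-x/\omega_i|\le1$ meets $\mathcal A$. By hypothesis, the density of $\pi$ varies by a factor of at most $e^2$ on this segment, and the segment lies in
$$\mathcal A^+=\Big\{\theta:\sum_jh_j(\theta)\phi_j\phi_j^\top\preceq H\Big\}.$$
So Lemma 1, centered at $x/\omega_i$, holds there with the density of $\pi$ as a weight.

Multiply it by $\omega_i$, integrate over all such $x$ against $\mu_i$, and then integrate over the lines. By Fubini's theorem,
$$\mathbb E\big[\mathbf 1_{\mathcal A}h_i\min\{(f_i'-f_i)^2,\omega_i^2\}\big]\le C\,\mathbb E\big[\mathrm{Br}_i+\mathbf 1_{\mathcal A^+}h_i\omega_i^2F(\bar v_i^\top J\bar v_i)\big].$$

**Summation.** Jensen's inequality gives $F(\bar v_i^\top J\bar v_i)\le\bar v_i^\top F(J)\bar v_i$. On $\mathcal A^+$ we have $\sum_ih_i\omega_i^2\bar v_i\bar v_i^\top\preceq I$. Since $F(J)\succeq0$, the last terms sum to at most $\mathrm{Tr}F(J)$. Comparison with (5) finishes the proof. ∎

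## Appendix C. Proof of Theorem 3

We may assume $\pi(\mathcal A)\ge1/2$. Put $\zeta=\log(1/\pi(\mathcal A))\le2\pi(\mathcal A^c)$, and let $\pi_{\mathcal A}$ be $\pi$ conditioned on $\mathcal A$. Let
$$\mathcal B=\{\theta:|g_i-\hat f_i|\le W_i\text{ for all }i\}\supseteq\mathcal A,\qquad I_i=[\hat f_i-3W_i,\hat f_i+3W_i].$$
On $I_i$ the function $B_i$ is $a_i$-Lipschitz. For $i\notin S_1$ we thus have $B_i\le3a_iW_i\le q_i/2$ on $I_i$. For these indices also $q_i\le2\Lambda^7$.

Theorem 2 applies to $\mathcal A$. Its first hypothesis is (R2). The second follows from (R3), because $|\langle\phi_j,v_i\rangle|\le\omega_j$ implies $h_j(\theta+sv_i)\le3m_j(\theta)$ for $|s|\le2$.

**The algorithm is a Gibbs sampler.** Define
$$\frac{d\tilde\pi}{d\pi}=\frac{\mathbf 1_{\mathcal B}\,e^{V}}Z,\qquad V=\sum_{i\notin S_1}(B_i(f_i)-q_i)_+ .$$
Let $Q_\theta$ be the law of independent Poisson counts $(N_i)_{i\notin S_1}$ with means $r_i(\theta)=q_i-\min\{B_i(f_i),q_i\}$. The density of $\tilde\pi$ is proportional to
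$$\mathbf 1_{\mathcal B}\exp\Big(-\tfrac12\|\theta\|^2+\sum_i\alpha_if_i-\sum_{i\in S_1}B_i-\sum_{i\notin S_1}\min\{B_i,q_i\}\Big).$$

In the joint law $\tilde\pi(d\theta)Q_\theta(N)$, the factors $e^{-r_i}$ cancel the last sum. So given $N$, the vector $\theta$ is $N(\Phi^\top\alpha,I)$ reweighted by (3), a weight that depends only on $f_S$. Step 4 represents a draw from this conditional law, and step 5 draws from $Q_\theta$ by thinning.

Let $\nu_t$ be the law of $\theta$ after $t$ landmark updates, and put $k_t=\mathrm{KL}(\nu_t\|\tilde\pi)$. The measure $\nu_0$ is $\tilde\pi$ conditioned on $N=0$, an event of probability at least $e^{-\sum q_i}$. Hence $k_0\le2n\Lambda^7$.

**Leaving the intervals is controlled by the prior.** Let $\theta\in\mathcal A$ and $\theta'\in\mathcal B$. Write $\Delta_i=|e_i'-e_i|$ and $O_i=B_i(f_i')\mathbf 1\{f_i'\notin I_i\}$.

If $f_i'\notin I_i$, then $|e_i'|>2W_i$, so $\Delta_i>W_i$. In that case the three points $f_i,f_i',\hat f_i$ are within $3\Delta_i$ of each other, and $O_i\le3\Delta_i\,\mu_i[f_i\pm3\Delta_i]\le9m_i(\theta)\Delta_i^2$. By (R3),
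$$\sum_iO_i\le9\sum_im_i(\theta)\Delta_i^2\le\frac9\Lambda\|\theta'-\theta\|^2. \tag{6}$$

**Comparing $\tilde\pi$ with $\pi$.** We have $V(\theta')\le\sum_iO_i$. So (6) gives $V\le\mathrm{dist}(\cdot,\mathcal A)^2/8$ on $\mathcal B$, and (F4) gives $e^{-\zeta}\le Z\le e^\zeta$. Since $V=0$ on $\mathcal A$,
$$\tilde\pi\ge e^{-2\zeta}\pi_{\mathcal A},\qquad\mathrm{TV}(\tilde\pi,\pi)\le2\zeta. \tag{7}$$

Suppose $\mathrm{KL}(\nu\|\tilde\pi)$ is finite. Then $\nu$ has a finite second moment, and $\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\tilde\pi)+\mathbb E_\nu V-\log Z$ is finite. The variational formula for entropy and (F4) give $2\mathbb E_\nu V\le\mathrm{KL}(\nu\|\pi)+\zeta$. Therefore
$$\mathrm{KL}(\nu\|\pi)\le2\,\mathrm{KL}(\nu\|\tilde\pi)+3\zeta. \tag{8}$$

**The counts carry little information.** Again let $\theta\in\mathcal A$ and $\theta'\in\mathcal B$. For Poisson laws, $\mathrm{KL}(\mathrm{Poi}(r')\|\mathrm{Poi}(r))\le(r'-r)^2/r$. Indices with $q_i=0$ contribute nothing, and the others have $r_i(\theta)\ge q_i/2$. In particular $\mathrm{KL}(Q_{\theta'}\|Q_\theta)\le2\sum q_i\le4n\Lambda^7$.

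For a finer bound, pass through the point of $I_i$ nearest to $f_i'$ to get
$$|r_i(\theta')-r_i(\theta)|\le a_i|f_i'-f_i|+\min(O_i,q_i).$$
Since $a_i^2/q_i=\Lambda^{-7}\beta_i$ outside $S_1$,
$$\mathrm{KL}(Q_{\theta'}\|Q_\theta)\le4\Lambda^{-7}\sum_i\beta_i(f_i'-f_i)^2+4\sum_iO_i .$$

We bound the two parts of $f_i'-f_i$ separately. By (R1), $\beta_i\le\mu_i[f_i\pm5W_i]/W_i\le5m_i$, so (6) controls $\sum_i\beta_i\Delta_i^2$. Next, $|g_i'-g_i|\le2W_i=2\Lambda^2\omega_i$, which implies
$$(g_i'-g_i)^2\le4\Lambda^4\min\{(g_i'-g_i)^2,\omega_i^2\}\le8\Lambda^4\big(\min\{(f_i'-f_i)^2,\omega_i^2\}+\Delta_i^2\big).$$
Apply (R4) to the vector $\theta'-\theta$, and use $h_i\le m_i$ and (6). This gives $\sum_i\beta_i(g_i'-g_i)^2\le C\Lambda^6c(\theta,\theta')$. Altogether,
$$\mathrm{KL}(Q_{\theta'}\|Q_\theta)\le\frac C\Lambda\,c(\theta,\theta'). \tag{9}$$

**Contraction.** Couple $\theta\sim\pi$ and $\theta'\sim\nu_t$ as in Theorem 2. When $\theta\notin\mathcal A$, replace it by a fresh draw from $\pi_{\mathcal A}$. The result is a coupling of $\pi_{\mathcal A}$ and $\nu_t$. By data processing and (7), followed by joint convexity of relative entropy, (9) and (8),
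$$\begin{aligned}k_{t+1}&\le\mathrm{KL}(\nu_tQ\|\tilde\pi Q)\le\mathrm{KL}(\nu_tQ\|\pi_{\mathcal A}Q)+2\zeta\\&\le\frac C\Lambda(2k_t+3\zeta)+4n\Lambda^7\pi(\mathcal A^c)+2\zeta .\end{aligned}$$
For large $\Lambda$ the coefficient of $k_t$ is at most $1/2$. Thus $k_T\le Cn\Lambda^7(2^{-T}+\pi(\mathcal A^c))$. Pinsker's inequality and (7) complete the proof. ∎

## Appendix D. Proof of Theorem 4

Put $u=\log(n/\eta)$. Taking $C_0$ large makes $Gu/\Lambda$ smaller than any given absolute constant. Step 1 does not look at $y$, and we condition on its success.

If $y$ comes from the model and $\theta$ from the posterior, then $(\theta,y)$ has the joint law of the model. So $\mathbb E_y\pi(\mathcal A^c)$ is the probability that the true $\theta$ is not regular, and we may compute it with $\theta,\xi_1,\dots,\xi_n$ independent. We show that it is $O(\eta)$. Theorem 3 and Jensen's inequality then bound the expected error by $C\delta/\sqrt\Lambda\le\delta$.

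The quantity $\mu_i[f_i\pm s]$ depends only on $\xi_i$. By (F3) and Fubini's theorem,
$$\mathbb E\,\mu_i[f_i\pm s]\le2G\min(2s,1). \tag{10}$$

**Condition (R1).** We have $g-\hat f=(L+I)^{-1}g-De-D\xi$. The three terms are independent, and each has covariance at most $D$. Thus $g_i-\hat f_i$ and $e_i$ are centered log-concave variables of variance at most $3w_i^2$. Apply (F3) and a union bound.

**Condition (R2).** Fix $i$ and put $c_j=\langle\phi_j,v_i\rangle$. Since $v_i^\top Hv_i=1$, we have $\|v_i\|\le1/\Lambda$, and (4) gives $\sum_jc_j^2\le2/\Lambda^2$. By convexity it is enough to bound, at $s=\pm2$, the derivative
$$\langle\theta+sv_i,v_i\rangle-\sum_jc_j\,\ell'(\xi_j-sc_j).$$
As $\mathbb E\ell'(\xi_j)=0$, (10) shows that its mean is $O(G/\Lambda^2)$. By Hoeffding's lemma it is sub-Gaussian with parameter $O(G/\Lambda)$. So it exceeds $1$ in absolute value with probability at most $\eta/n$.

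**Condition (R3).** The $m_i$ are independent, and $m_i\le2G/\omega_i$. Summing (10) over the scales $s=2^j\omega_i$ gives
$$\mathbb Em_i\le CG\big(1+\log(1/\omega_i)\big)\le CG(u+\eta/\omega_i).$$

The matrices $m_iH^{-1/2}\phi_i\phi_i^\top H^{-1/2}$ have norm at most $2G\omega_i\le4G/\Lambda$. Their expected sum has norm at most $CG(u\Lambda^{-2}+\eta n)$.

The matrices $m_i\psi_i\psi_i^\top$ have norm at most $2G\Lambda^{-2}$, because $E_{ii}/\omega_i\le\Lambda\sqrt{E_{ii}}\le\Lambda^{-2}$. Their expected sum has norm at most $CG(u\Lambda^{-6}+\eta n)$.

Since $\eta n\le\Lambda^{-8}$, both parts of (R3) follow from (F2).

**Condition (R4).** The weights $\beta_i$ depend on all of $y$, so we compare them with independent ones. Let $b_i=\mu_i[f_i\pm5W_i]/W_i$ if $W_i\le1/G$, and $b_i=0$ otherwise. Under (R1) we have $\beta_i\le b_i$.

The interval $f_i\pm5W_i$ is covered by $5\Lambda^2$ translates of $f_i\pm\omega_i$. When $W_i\le1/G$, each shift is at most $5/G$ and changes the noise density by a factor of at most $e^5$. So with $\rho=5e^5\Lambda^2$,
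$$\mathbb E\min(b_i,x)\le\rho\,\mathbb E\min(h_i,x)\qquad\text{for all }x>0. \tag{11}$$

Ignoring indices with $\chi_i=0$, choose a deterministic matrix $M$ and caps $\gamma_i$ that solve
$$M=I+\sum_i\mathbb E[\min(b_i,\gamma_i)]\,\chi_i\chi_i^\top,\qquad\gamma_i=\frac{4\Lambda^{-3}}{\chi_i^\top M^{-1}\chi_i}.$$
A solution exists because the right side is a bounded, continuous and monotone function of $M$, so iteration from $I$ converges.

After conjugation by $M^{-1/2}$, each matrix $\gamma_i\chi_i\chi_i^\top$ has norm $4\Lambda^{-3}$, and the identity can be split into deterministic pieces that are equally small. Since $\rho u\Lambda^{-3}$ is small, (F2) and (11) give, with probability $1-O(\eta)$,
$$I+\sum_i\min(b_i,\gamma_i)\chi_i\chi_i^\top\preceq3M,\qquad I+\sum_i\min(h_i,\gamma_i)\chi_i\chi_i^\top\succeq\frac M{4\rho}. \tag{12}$$

Let $s$ be the least number with $I+\sum_i\beta_i\chi_i\chi_i^\top\preceq sM$. Condition (2) gives $\beta_i\le s\gamma_i/4$, and hence $\beta_i\le\max(1,s/4)\min(b_i,\gamma_i)$. The first part of (12) now yields $s\le3\max(1,s/4)$, which forces $s\le3$. The second part then gives (R4).

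**Counting columns.** If step 1 or (R1) fails, we use at most $n$ columns and $n^2$ distinct entries. This has probability $O(\eta)$ and does not affect the bounds. Otherwise there are four contributions.

- Step 1 uses $O(\Lambda^7(d_{\rm eff}+1))$ columns by (F1), since $d_\gamma\le1+d_{\rm eff}/\gamma$ for $\gamma\le1$.
- By (4), at most $3G^2\Lambda^2d_{\rm eff}$ indices have $W_i>1/G$.
- For a halved index, the left side of (2) exceeds $\Lambda^{-3}/2$ just after its last halving, and halving other weights only increases it. The left sides of (2) sum to at most $\mathrm{Tr}\,Y(I+Y)^{-1}$, where $Y=\sum_ib_i\chi_i\chi_i^\top$. By (10), $\mathbb Eb_i\le20G$, so by concavity this trace has mean at most $20Gd_{\rm eff}$. The expected number of halved indices is thus at most $40G\Lambda^3d_{\rm eff}$.
- Each execution of step 5 reads, in expectation, at most $\Lambda^7\sum_iW_i^2\,\mathbb Eb_i\le60G\Lambda^9d_{\rm eff}$ columns. There are $T\le2u$ executions.

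The total is $O(\Lambda^{10}(d_{\rm eff}+1))$ columns, at $O(n)$ evaluations each. They supply every entry of $K_{SS}$ and of $K\alpha$ that the algorithm uses. ∎

## Appendix E. Proof of Theorem 5

Here $G=1$. Set $\Lambda=\lceil\exp(C_0(1+\kappa)\sqrt{\log(n/\delta)})\rceil$. If $\Lambda>n$, read all of $K$. Otherwise put
$$\eta=\delta^2/(n^3\Lambda^8),\qquad T=\lceil\log_2(1/\eta)\rceil,\qquad u=\log(n/\eta),\qquad R=\kappa\sqrt{2u}.$$
Then $u\le12\log(n/\delta)$, so $ue^R/\Lambda$ is as small as we wish. Also $\max_i|f_i|\le R$ with probability at least $1-2\eta$.

**Nested subsamples.** Without looking at the labels, we build sets $\{1,\dots,n\}=X_0\supseteq X_1\supseteq\dots\supseteq X_J$, where $J=\lceil\log_2n\rceil$. Run step 1 on $X_j$. Form $X_{j+1}$ by keeping the points with $w_i^2\ge1/\Lambda$, and each other point with probability $1/2$.

Put $M_j=I+\sum_{i\in X_j}\phi_i\phi_i^\top$. By (4) and (F2), $M_{j+1}\succeq M_j/8$ with probability $1-O(\eta)$. Every subset has effective dimensionality at most $d_{\rm eff}$, so $\mathbb E|X_J|=O(\Lambda d_{\rm eff}+1)$.

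We sample the posterior for $X_J$ by reading all its columns. For $j=J-1,\dots,0$, we run the sampler on $X_j$ with a new pilot. We evaluate the draw $\theta'$ obtained for $X_{j+1}$ at the landmarks of $X_j$, and take $\hat f_i=\langle\chi_i,\theta'\rangle$.

**One level.** Suppose first that $\theta'$ is an exact posterior draw for $X_{j+1}$. It is independent of the true $\theta$ given the labels. As in Appendix D, it suffices to show that the true $\theta$ is regular with probability $1-O(\eta)$.

Condition on the labels in $X_{j+1}$ and on $\max_i\max(|f_i|,|f_i'|)\le R$. Then $\theta$ and $\theta'$ are i.i.d. from a density on a convex set whose potential has Hessian at least $e^{-R}M_{j+1}/4$. Hence $g_i-\hat f_i=\langle\chi_i,\theta-\theta'\rangle$ is sub-Gaussian with variance parameter $Ce^Rw_i^2$. Together with the Gaussian tail of $e_i$, this gives (R1).

Given $\theta$, the derivatives $\ell_i'(f_i)$ are independent, centered and bounded by $1$, and $\ell_i''\le1/4$. So (R2) follows as in Appendix D. Condition (R3) holds because $m_i\le1/2$. Condition (R4) holds because $\beta_i\le3/2$ and $h_i\ge e^{-R-1}/2$.

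By Theorem 3, the expected error at this level is at most $\delta/n$. Since $a_i\le3W_i/2$, the column count of Appendix D applies as well.

**All levels.** Replacing the exact draw by the output of level $j+1$ increases the expected error by at most the expected error of that level. The errors therefore add up to at most $J\delta/n\le\delta$. The cost is $O(J\Lambda^{10}(d_{\rm eff}+1))$ columns, which is within the stated bound. ∎
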